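# First-order dominance beyond two attributes: memory lower bounds for algorithms with a fixed reading order

Claude

*Autonomous unpublished manuscript*

**Abstract** Range and Østerdal check bivariate first-order dominance in one sweep over the $n$ outcomes. On a square grid, this sweep holds only $O(\sqrt n)$ numbers. We show that nothing comparable exists for any fixed number $m\ge3$ of attributes with equally many levels. Consider an algorithm, possibly randomized, that reads $O(n)$ probabilities of $O(\log n)$ bits in any order fixed in advance, with repetitions allowed. We prove that it needs $n/(\log n)^{O(1)}$ bits of memory, which is optimal up to logarithmic factors. If a method with a fixed reading order works at every precision and holds $O(n^{1-\varepsilon})$ numbers, it needs $\Omega(n\log n/\log\log n)$ reads for $m=3$ and $\Omega(n\log n)$ reads for $m\ge4$. The bounds use no unproved complexity assumption.

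**Keywords** Multivariate first-order dominance · Lower bound · Time–memory tradeoff · Minimum cut · Pointer chasing

**Mathematics Subject Classification** 60E15 · 68Q17 · 90C35

## 1 Introduction

First-order dominance is the basic ordinal criterion for comparing distributions in welfare economics, finance and statistics [21]. A distribution $f$ dominates $g$ if $g$ arises from $f$ by moving probability to worse outcomes. For finite distributions this is a network flow condition (Preston [18]; see also Østerdal [23]).

Range and Østerdal [19] show that two attributes need no general flow algorithm. Their Algorithm 2 visits each of the $n$ outcomes once, in a predetermined order. It forgets the individual transfers and carries one aggregate per row. On a square grid it therefore takes $O(n)$ time and holds $O(\sqrt n)$ numbers. They ask whether linear time is possible with more attributes. For a fixed number of attributes and probabilities of $O(\log n)$ bits, the flow algorithm of Chen et al. [5] now gives time $n^{1+o(1)}$, but it keeps the whole network in memory.

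This paper asks how far the sweep itself can be extended. With $m$ attributes, one might expect to carry $O(n^{1-1/m})$ aggregates, one per point of a cross-section of the grid. That much memory lets a sweep verify a proposed set of transfers between neighbouring outcomes. It also lets a sweep verify a proposed violated inequality.

We show that deciding dominance is much harder than verifying either answer. For $m=3$, an algorithm that makes $kn$ reads in an order fixed in advance needs $n/(\log n)^{O(k)}$ bits of memory, on probabilities of $O(k\log n)$ bits. For $m\ge4$ it needs $n/(2^k\log n)^{O(1)}$ bits, and $n/(k\log n)^{O(1)}$ bits if it repeats one sweep $k$ times. Thus, for constant $k$, no choice of order or of aggregates saves more than logarithmic factors over storing the entire input.

The closest earlier lower bounds concern cuts in graph streams. Guruswami and Onak [8] use a form of pointer chasing to bound the memory of multipass algorithms. Assadi et al. [2] prove that $k$ passes need $\Omega(\nu^2/k^5)$ bits for weighted minimum $s$–$t$ cut on $\nu$ vertices. This was improved to $\Omega(\nu^2/k^3)$ in [3]; see van den Brand et al. [4] for a recent account. In those results an adversary chooses the graph and the order of the stream. Here the graph is a fixed grid with small separators, and the designer of the algorithm chooses the order. Krauthgamer and Rika [11] and Karpov et al. [10] show that a summary of the cut values of a planar network can be much larger than its set of terminals. Their bounds concern a single summary of a specially built network. We know of no earlier bound for dominance, or for cuts in grids, that exceeds the size of a cross-section for every reading order.

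Our proof reduces from pointer chasing [15, 22, 13] and divides the input between two players by the method of Alon and Maass [1]. We use the standard representations of integer variables by chains (Ishikawa [9]) and of products by closure problems (Rhys [20], Picard [17]). Geometrically decreasing weights enforce an order of evaluation, as in Goldschlager et al. [7]. The new part is a construction inside the product order. It stores lookup tables of nearly $n$ entries in arbitrary dense subsets of certain cubes, and it makes the result of one lookup the address of the next.

Section 2 defines the model, and Sect. 3 develops the constructions. Section 4 gives a simple bound for one sweep and then the main theorem. Section 5 derives bounds on running time, and Sect. 6 discusses what remains open. The proofs are collected in the appendix.

## 2 Notation and definitions

Write $[L]=\{1,\dots,L\}$. Unless stated otherwise, the outcome set is $X=[L]^m$ with $L\ge2$, ordered coordinatewise, and $n=|X|$. Its least and greatest elements are $\bot$ and $\top$. The unit vectors are $e_1,e_2,\dots$, and logarithms have base two. The number $m\ge3$ is fixed, and implicit constants may depend on it.

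A set $Y\subseteq X$ is *lower comprehensive*, or a *lower set*, if $x\in Y$ and $y\le x$ imply $y\in Y$. For a function $w$ on $X$, put
$$w(Y)=\sum_{x\in Y}w(x),\qquad \mu(w)=\max\{w(Y): Y\text{ is a lower set}\}.$$
A probability mass function $f$ *first-order dominates* $g$ if $f(Y)\le g(Y)$ for every lower set $Y$. The pair $(f,g)$ has *precision* $b$ if all its values are integer multiples of $2^{-b}$.

An *oblivious algorithm* has a *schedule* $x^1,\dots,x^T$ of outcomes, with repetitions allowed, and a state of $S\ge1$ bits. At step $i$ it reads $f(x^i)$ and $g(x^i)$. Its new state is an arbitrary function of these values, the old state, $i$, and a random string that is stored free of charge. The final state determines the answer. The schedule depends on neither the input nor the random string. The algorithm *checks dominance at precision $b$* if it is correct with probability at least $2/3$ on every pair of that precision.

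A *sweep* lists every outcome once. Algorithm 2 of [19] is an oblivious algorithm with one sweep, and on $[L]^2$ it has $S=O(b\sqrt n)$.

## 3 General constructions

### 3.1 Relation to optimization over lower sets

A threshold question about $\mu(w)$ becomes a dominance question after a change at two outcomes.

**Lemma 1** *Let $X$ be any product of finite chains with $n\ge2$. Let $w:X\to\mathbb Z$ vanish at $\bot$ and $\top$. Let $\theta,K,b$ be integers with $b\ge0$, $K\ge|\theta|+\sum_x|w(x)|$ and $2^b\ge nK$. Let $s$ agree with $w$, except that $s(\bot)=-\theta$ and $s(\top)=\theta-w(X)$. Put $g(x)=2^{-b}K$ for $x\ne\top$, give $\top$ the remaining mass, and put $f=g+2^{-b}s$. Then $f$ and $g$ are probability mass functions, and $f$ dominates $g$ if and only if $\mu(w)\le\theta$.*

### 3.2 Embedding systems of integer variables

For an array $a:[\ell]^m\to\mathbb Z_{\ge0}$ and $z\in\{0,\dots,\ell\}^m$, write $a[z]=\sum_{x\le z}a(x)$. For instance, the constant array $M$ gives $a[z]=Mz_1\cdots z_m$.

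A *system* has variables $z_v\in\{0,\dots,\ell\}$ and an objective
$$\Phi(z)=\sum_v\varphi_v(z_v)+\sum_F a_F[z_{F,1},\dots,z_{F,m}].\tag{1}$$
The *unary terms* $\varphi_v$ are integer valued, with $\varphi_v(0)=0$. Each *factor* $F$ consists of a nonnegative integer array $a_F$ and a list of $m$ variables, its *arguments*, which need not be distinct. Every variable occurs in some factor. The *graph* of the system joins each factor to its arguments, with multiplicity. The *magnitude* of the system is the sum of all array entries and all numbers $|\varphi_v(t)-\varphi_v(t-1)|$.

We need to place the factors at positions that will be dictated by the schedule. The next lemma provides this freedom.

**Lemma 2** *There is an integer $C_0=C_0(m)$ with the following property. For all positive integers $R,\ell$, the cube $\{2,\dots,C_0R\ell\}^m$ contains $2R$ disjoint translates of $[\ell]^m$, called the $R$ left and the $R$ right slots, for which the following holds.*

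*Take a system with at most $q$ factors and magnitude at most an integer $H\ge1$. If $m=3$, assume that its graph is a forest. Mark each factor left or right, and select any $5q$ slots on each side. Then the factors can be assigned distinct selected slots on their marked sides, and there is an integer function $w$ on the cube, such that:*

1. *$\mu(w)=\max\Phi$ and $\sum_x|w(x)|\le O((R\ell)^mH)$.*
2. *On the slot of $F$, the function $w$ equals $a_F$ up to a permutation of the coordinates.*
3. *The assignment and the permutations depend only on the graph, the marks and the selection. Outside the assigned slots, $w$ depends only on these data, the unary terms and $H$.*

The value $\mu(w)$ depends only on the order induced on the support of $w$. We may therefore translate $w$ inside a larger grid and extend it by zero.

### 3.3 Storing a table in a dense set

Only part of each slot will be available for data. Any dense part suffices.

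**Lemma 3** *For $0<\delta\le1/2$ there is a positive integer $Q\le\delta^{-O(1)}$ with the following property. Let $\ell$ be a positive multiple of $Q$, and put $N=\lceil(\delta/2)(\ell/Q)^m\rceil$. Every $A\subseteq[\ell]^m$ with $|A|\ge\delta\ell^m$ has addresses $\alpha(1),\dots,\alpha(N)\in[\ell]^m$ for which the following holds.*

*For every integer $M\ge1$ and every $\rho:[N]\to\{-M,\dots,M\}$, there is an array $a$ with entries in $\{0,\dots,2M\}$ that equals $M$ outside $A$ and has total $M\ell^m$. Moreover, $G(z)=a[z]-Mz_1\cdots z_m$ satisfies*
$$|G|\le M,\qquad G(\alpha(p))=\rho(p),\qquad G(\alpha(p)-e_1)=0\qquad(p\in[N]).\tag{2}$$

## 4 Two lower bounds

### 4.1 One sweep in column order

We begin with an example. A single extra binary attribute already defeats the column-by-column sweep of [19].

**Proposition 1** *Let $X=[L]\times[L]\times[2]$. There is a constant $C$ such that every deterministic algorithm that checks dominance at precision $\lceil C\log n\rceil$ in one sweep, in nondecreasing order of the first coordinate, has $S=\Omega(n\log n)$.*

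Up to a constant factor, this is the size of the input. In the example, the last column uses the upper layer to query quadrant sums of data in the lower layer. However, a second sweep could read the data after the query is known. To handle arbitrary schedules we need a chain of queries, each determined by the answer to the previous one.

### 4.2 Arbitrary schedules

In *pointer chasing*, Alice holds a map $\tau_A:[N]\to[N]$ and Bob holds a map $\tau_B:[N]\to[N]$. Starting at $1$, they apply $\tau_A,\tau_B,\tau_A,\dots$ for $r$ steps in total. The parity of the result is $\mathrm{PC}_r\in\{0,1\}$. We use the following theorem of Mao et al. [13, Theorem 1.2 and Corollary 1.3], which sharpens bounds of Nisan and Wigderson [15] and Yehudayoff [22].

**(PC)** *Every public-coin protocol with $r-1$ rounds, in which Alice speaks first, that computes $\mathrm{PC}_r$ with error at most $1/3$ communicates $\Omega(N/r)$ bits.*

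A quantity is *public* if it depends on neither map.

**Lemma 4** *For every $r\ge1$ there is a graph, depending only on $m,r,L$, whose factors are labelled as Alice's, Bob's or public. It has at most $q$ factors, where $q\ge r$. For $m=3$ it is a forest and $q=(\log n)^{O(r)}$. For $m\ge4$ we have $q=O(r\log^2n)$.*

*Let $\delta,\ell,N$ be as in Lemma 3, with $\ell\le L$. For each nonpublic factor $F$, fix $A_F\subseteq[\ell]^m$ with $|A_F|\ge\delta\ell^m$. Then every pair $(\tau_A,\tau_B)$ gives a system on this graph, of magnitude at most $(qn)^{O(r)}$, such that*
$$\max\Phi=\theta+\mathrm{PC}_r.$$
*The integer $\theta$, the unary terms, and the arrays of public factors are public. The array of any other factor $F$ depends only on its owner's map. Its total and its entries outside $A_F$ are public.*

It remains to find places for the two maps between which the schedule seldom alternates. A schedule *separates $A$ and $B$ in $j$ intervals* if it can be cut into at most $j$ consecutive intervals, each of which avoids $A$ or avoids $B$.

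**Lemma 5** *Consider a schedule with at most $kn$ reads, where $k$ is a positive integer. Put $\kappa=4\cdot3^mk$ and $\eta=2^{-2\kappa-1}$. If $C_0R\ell\le L/2$, the cube of Lemma 2 can be translated into $X\setminus\{\bot,\top\}$ so that the following holds. There are sets $A$ and $B$, consisting of at least an $\eta$ fraction of the points in the left and the right slots respectively, that the schedule separates in $2\kappa+1$ intervals. If the schedule repeats one sweep $k$ times, this holds with $\eta=1/2$.*

Together, the lemmas give the main result.

**Theorem 1** *For every $m\ge3$ there is a constant $C$ such that the following holds for all integers $L\ge2$ and $k\ge1$. Suppose that an oblivious algorithm with at most $kn$ reads and $S$ bits of memory checks dominance on $[L]^m$ at precision $\lceil Ck\log n\rceil$.*

1. *If $m=3$, then $S\ge n/(\log n)^{Ck}$.*
2. *If $m\ge4$, then $S\ge n/(2^k\log n)^C$.*
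3. *If $m\ge4$ and the schedule repeats one sweep $k$ times, then $S\ge n/(k\log n)^C$.*

For constant $k$, storing the input takes $O(n\log n)$ bits. In that case the theorem is tight up to logarithmic factors.

## 5 Application to running time

Call a family of oblivious algorithms *$\varepsilon$-compact* if it uses one schedule for each $L$ and, for every $b$, checks dominance at precision $b$ with $O(n^{1-\varepsilon}(b+\log n))$ bits. This describes a method that holds $O(n^{1-\varepsilon})$ numbers of about the precision of its input. The bivariate algorithm of [19] is $\tfrac12$-compact and makes $n$ reads.

**Corollary 1** *Fix $\varepsilon>0$. An $\varepsilon$-compact family makes $\Omega(n\log n/\log\log n)$ reads if $m=3$, and $\Omega(n\log n)$ reads if $m\ge4$. If $m\ge4$ and its schedules repeat one sweep, it makes $n^{1+\Omega(1)}$ reads. The constants depend on $m$ and $\varepsilon$.*

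In particular, suppose a method with a fixed reading order carries a bounded number of aggregates per point of a cross-section. It can run in linear time for two attributes, but not for three.

## 6 Final remarks

The bivariate algorithm combines a fixed reading order, linear time, and memory polynomially smaller than the input. We have shown that these three properties are incompatible from three attributes onward. The proof suggests why the change occurs there. Our systems are laid out along a hyperplane of constant coordinate sum. For two attributes this is a line, for three it has room for trees, and for four it has room for every graph.

The results do not exclude a linear-time algorithm that stores the whole input or chooses its reads adaptively. The question of [19] remains open for such algorithms. We also do not know whether part 3 of Theorem 1 holds for $m=3$. Finally, our bounds concern exact dominance, and we make no claim about relaxations such as those in [12, 14].

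## A Proofs

The proofs follow the order of the statements. The auxiliary Lemmas A1 and A2 appear just before they are needed.

**Proof of Lemma 1** We have $s(X)=0$, $|s|\le K$ and $g\ge2^{-b}K$, so $f$ is a probability mass function. Every lower set $Y$ other than $\emptyset$ and $X$ contains $\bot$ and omits $\top$. Hence $s(Y)=w(Y)-\theta$. Adding $\bot$ to a lower set and removing $\top$ leaves its $w$-weight unchanged, so $\mu(w)$ is attained by such a set. □

For Lemma 2 we first draw the graph of the system in the grid graph $\mathbb Z^{m-1}$. A *drawing* assigns distinct points $u_F$ to the factors. It assigns to the variables pairwise vertex-disjoint connected subgraphs that avoid these points. For each $F$, the $m$ points
$$u_F-e_1,\ \dots,\ u_F-e_{m-1},\ u_F+e_{m-1}\tag{3}$$
must lie in the subgraphs of the $m$ arguments of $F$, in some order. The *left* and *right positions* are $-2mj\,e_1$ and $2mj\,e_1$ respectively, for $j\in[R]$.

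**Lemma A1** *Take a marked graph as in Lemma 2 and any $5q$ positions on each side. There is a drawing with coordinates $O(R)$ that places each factor at a selected position on its side.*

**Proof of Lemma A1** *Case $m=3$.* Replace each variable of degree $d$ by a path on $d$ vertices, each joined to one of its factors. The result is a forest of maximum degree three. Root each component at a leaf. Every vertex then has at most two children, and every factor has a parent and two children. Working away from the roots, subdivide the edge above a factor when needed, so that left factors have even depth and right factors have odd depth. There are now at most $5q$ vertices.

List the vertices in breadth-first order, with all roots first. Put the vertices of even depth on selected left positions, in list order, moving away from the origin. Put those of odd depth on the right in the same way. An edge will use the upper half-plane if its parent has even depth, and the lower half-plane otherwise. At every vertex, the parent edge and the child edges thus use opposite half-planes.

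At a vertex $(\xi,0)$, the parent edge leaves vertically, as does a single child edge. If there are two child edges, one leaves vertically, and the other first steps to $(\xi-1,0)$ and then leaves vertically. The earlier child gets the abscissa nearer the origin.

In breadth-first order, the parent of an earlier child is never later. Hence the edges in each half-plane have strictly nested pairs of abscissae. Draw the $j$th from the inside as three sides of a rectangle of height $j$. The edges meet only at common endpoints, and each factor uses exactly the points (3). Deleting the factor points leaves the required subgraphs.

*Case $m\ge4$.* Write points as $(\xi,y)$, where $y$ lies in the integer span of $e_2,\dots,e_{m-1}$. Put $y_i=-e_i$ for $2\le i<m$, and $y_m=e_{m-1}$. None of these equals $e_2$. Place the factors at distinct selected positions on their sides. From a factor at $(\xi,0)$, draw $m$ paths:

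- Path $1$ starts at $(\xi-1,0)$ and runs straight to $(\xi-1,2e_2)$.
- Path $i\ge2$ runs straight from $(\xi,y_i)$ to $(\xi-i,y_i)$ and steps to $(\xi-i,2y_i)$. It then moves to $(\xi-i,2e_2)$ inside $\{\xi-i\}\times\{y:\|y\|_\infty=2\}$. This set is connected because $m-2\ge2$.

Extend each path $i$ straight to $(\xi-i,(mq+2)e_2)$. All these paths are disjoint, since positions are at least $2m$ apart.

Number the variables by elements $v\in[mq]$. Give variable $v$ the line $y=(v+2)e_2+e_3$, $|\xi|\le2m(R+1)$. These lines avoid all the paths. If $v$ is the $i$th argument of a factor, join its line to path $i$ of that factor by one edge in direction $e_3$. □

**Proof of Lemma 2** Take the drawing of Lemma A1, including the edges from each $u_F$ to the points (3), and scale it by two. Call the lattice points of the scaled picture *sites*. The midpoint of an edge belongs to the variable at the end of that edge. Every site has at most one odd coordinate. Consequently, sites of different variables are not adjacent. Moreover, the sites adjacent to a factor site $u$ are exactly $u-e_1,\dots,u-e_{m-1}$ and $u+e_{m-1}$.

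*Cells.* Each site $u$ gives two *cells* in $\mathbb Z^m$:
$$u^+=\Big(u,-\sum_iu_i\Big),\qquad u^-=u^+-e_m.$$
Their coordinate sums are $0$ and $-1$. Two distinct cells are therefore comparable only if they have the form $u^+$ and $u^+-e_i$. Note that $u^+-e_i=(u-e_i)^-$ for $i<m$.

Both cells of a variable's site belong to that variable. For a factor site $u$, the cell $u^+$ belongs to the factor, and $u^-$ belongs to the variable at $u+e_{m-1}$. It follows that:

- the cells of each variable are connected under comparability;
- cells of different variables are incomparable;
- a factor cell $u^+$ is comparable only with its $m$ *ports* $u^+-e_i$, which belong to its $m$ arguments.

No cell is a port of two factors, because factor sites have even coordinates.

*Points.* The *block* of a cell $c$ is $\ell c+[\ell]^m$. The slots are the blocks of $(2\sigma)^+$, where $\sigma$ ranges over the positions. All cells have coordinates $O(R)$, so one translation, depending only on $m,R,\ell$, puts every block inside the required cube. Points in blocks of incomparable cells are incomparable. For $x,y\in[\ell]^m$,
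$$\ell c+x\le\ell(c+e_i)+y\iff x_j\le y_j\text{ for all }j\ne i.\tag{4}$$

In a factor's block we use every point. In each block of a variable we use a chain of $\ell$ points. Its $t$th point has local coordinates $(t,\dots,t)$, unless the cell is a port $u^+-e_i$. In that case it has $t$ in coordinates $i$ and $i+1$, with indices modulo $m$, and $1$ elsewhere.

Let $c<c'$ be cells of one variable. Then $c'$ is not a port. By (4), the $t$th point of $c$ lies below the $t'$th point of $c'$ exactly when $t\le t'$. Also by (4), the $t$th point of the port $u^+-e_i$ lies below the point $y$ of the factor's block exactly when $t\le y_{i+1}$.

For a lower set $Y$, let $h_c$ be the number of points it contains from the chain of $c$. Then $h_{c'}\le h_c$ for cells $c<c'$ of a variable. In a factor's block, $Y$ lies within the box
$$\{y:\ y_{i+1}\le h_{u^+-e_i}\text{ for all }i\}.\tag{5}$$
Conversely, give all chains of each variable a common height and take the full boxes (5). This set is closed downward among the used points, so it is the trace of a lower set.

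*Weights.* Put $a_F$ on the block of $F$, with each coordinate along the axis that the corresponding argument bounds in (5). On one chain of each variable $v$, give the $t$th point the weight $\varphi_v(t)-\varphi_v(t-1)$. Finally, for each pair $c<c'$ of cells of a variable, add $H+1$ at every chain point of $c'$ and subtract $H+1$ at every chain point of $c$. Unused points have weight zero.

The last weights contribute $-(H+1)\sum(h_c-h_{c'})$ to $w(Y)$, and the others contribute at most $H$. A lower set with unequal heights for some variable thus has negative weight and is worse than the empty set. With common heights $z_v$, the full boxes are best because the arrays are nonnegative, and their weight is $\Phi(z)$. Hence $\mu(w)=\max\Phi$. Each weight is $O(H)$ in absolute value, and the remaining assertions follow from the construction. □

**Proof of Lemma 3** We use the box theorem of Erdős [6]. There is a constant $C_1=C_1(m)$ such that every subset of $[Q]^m$ with at least $C_1Q^{m-2^{1-m}}$ points contains a set $\prod_i\{\alpha_i,\alpha_i'\}$ with $\alpha_i<\alpha_i'$ for all $i$. Choose $Q\le\delta^{-O(1)}$ so that density $\delta/2$ suffices.

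Partition $[\ell]^m$ into cubes of side $Q$. The set $A$ has density at least $\delta/2$ in at least a $\delta/2$ fraction of them. In $N$ such cubes choose sets $\prod_i\{\alpha_i(p),\alpha_i'(p)\}\subseteq A$, and put
$$a(x)=M+\sum_{p\in[N]}\rho(p)\prod_{i=1}^m\big(\mathbf 1[x_i=\alpha_i(p)]-\mathbf 1[x_i=\alpha_i'(p)]\big).$$
The products have disjoint supports inside $A$, and each sums to zero. This gives the claims about $a$. Summing over $x\le z$ yields
$$G(z)=\sum_p\rho(p)\,\mathbf 1[\alpha_i(p)\le z_i<\alpha_i'(p)\text{ for all }i].$$
These half-open boxes are disjoint, which proves the first two parts of (2). The point $\alpha(p)-e_1$ is outside the $p$th box. It either lies in the same cube as $\alpha(p)$ or has first coordinate divisible by $Q$. In both cases it lies in no box. □

**Proof of Proposition 1** For each integer $j$ with $L<2j<2L$, the points $(x,y,2)$ with $x+y\in\{2j-1,2j\}$ form a zigzag path $Z_j$. Put $W=n^2$. For each edge of each path, add $W$ at its upper end and $-W$ at its lower end. A path contributes zero to a lower set that contains all or none of it. It contributes at most $-W$ to a lower set that splits it.

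Let $D$ consist of the points $(x,y,1)$ with $x<L$ and $x+y=2j+1$ for some such $j$. Then $|D|=\Omega(n)$. The *data* are a function $v:D\to\{0,\dots,n\}$, and we put the weights $-v$ on $D$. A *query* consists of a point $(x,y,1)\in D$, with $x+y=2j+1$, and an integer $0\le\lambda\le W$. It adds $W$ at $(L,2j-L,2)$ and $W+\lambda$ at $(L,y-1,1)$.

A lower set that misses one of these two points, or splits a path, has weight at most $W+\lambda\le2W$. Every other lower set contains
$$Y^*=\{(x',y',z'):x'+y'\le2j\}\cup\{(x',y',1):y'<y\}.$$
Among these, $Y^*$ itself is best, with weight $2W+\lambda-v(Y^*\cap D)$. Apply Lemma 1 with $\theta=2W$ and a fixed $K=n^{O(1)}$. Dominance holds exactly when $\lambda\le v(Y^*\cap D)$.

The difference $v(D)-v(Y^*\cap D)$ is the sum of $v$ over the points with $x'+y'\ge x+y$ and $y'\ge y$. These sums determine $v$, since they form a triangular linear system with unit diagonal. Thus any two different data functions with the same total get different answers for some query.

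The input in the columns $x<L$ depends only on $v$. The input in the last column depends only on the query and $v(D)$. Different data functions with the same total must therefore give different states before the last column. Hence $2^S\ge(n+1)^{|D|}/(n^2+1)$. □

**Proof of Lemma 4** For $t\in[2r]$, let $\tau_t=\tau_A$ if $t\equiv1\pmod4$, let $\tau_t=\tau_B$ if $t\equiv3\pmod 4$, and let $\tau_t$ be the identity if $t$ is even. Put $p_0=1$ and $p_t=\tau_t(p_{t-1})$. Then $\mathrm{PC}_r=p_{2r-1}\bmod2$.

Every variable will have an *intended value*, a *rank*, and a *local objective*. The local objective involves only that variable and variables of lower rank. When the latter have their intended values, the variable's own intended value will be the unique maximizer.

A *signal of stage $t$* for a public function $\psi:[N]\to\{0,\dots,\ell\}$ is a variable of rank $2t$ with intended value $\psi(p_t)$.

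*Step 1: tables.* A *table of stage $t\ge1$* on a variable $y$ is specified by a bound $M$ and entries $\rho$. Its main factor $F$ belongs to the owner of $\tau_t$. For even $t$ it is public, and we take $A_F=[\ell]^m$. Let $\alpha,a,G$ be given by Lemma 3 for $A_F$. The table is the sum $\Gamma(y)$ of the following terms, in which all signals have stage $t-1$:

- the main factor $a[y,z_2,\dots,z_m]$, where $z_j$ is a signal for $\alpha_j$;
- for each $j=2,\dots,m$, a factor with constant array $M$, whose arguments are $y$, then $j-2$ signals for the constant $\ell$, then signals for $\ell-\alpha_j,\alpha_{j+1},\dots,\alpha_m$;
- the unary term $-M\ell^{m-1}y$.

We have the telescoping identity
$$\prod_{i=2}^m\alpha_i+\sum_{j=2}^m\ell^{j-2}(\ell-\alpha_j)\prod_{i>j}\alpha_i=\ell^{m-1}.$$
So, when these signals have their intended values,
$$\Gamma(y)=G\big(y,\alpha_2(p_{t-1}),\dots,\alpha_m(p_{t-1})\big).\tag{6}$$
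At every assignment, $|\Gamma|\le(m+2)M\ell^m$.

We also use products of two variables with a nonnegative integer coefficient. At stage $t$, such a product is a factor with a constant array, whose other $m-2$ arguments are signals of stage $t-1$ for the constant $1$. All factors other than main factors are public.

*Step 2: signals.* A signal $z$ of stage $0$ for $\psi$ has local objective $2\psi(1)z-z^2$.

For a signal $z$ of stage $t\ge1$, put $d=\lceil\log(L+1)\rceil$ and create variables $y_0,\dots,y_{d-1}$ of rank $2t-1$. Each $y_i$ has its own table $\Gamma_i$ of stage $t$, with addresses $\alpha^i$ and bound $M=1$. Its entries are $2\beta_i(p)-1$, where $\beta_i(p)$ is the $i$th binary digit of $\psi(\tau_t(p))$. Let $\gamma_i$ and $\bar\gamma_i$ be signals of stage $t-1$ for $\alpha^i_1$ and $\ell+1-\alpha^i_1$. The local objectives are
$$\Phi_{y_i}=\Gamma_i(y_i)+4y_i\gamma_i-2y_i^2-2y_i,\tag{7}$$
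$$\Phi_z=2z\sum_{i=0}^{d-1}2^i(y_i+\bar\gamma_i-\ell)-z^2.\tag{8}$$
Both have the form (1).

Suppose that the signals of stage $t-1$ have their intended values, and write $p=p_{t-1}$. Raising $y_i$ from $j-1$ to $j$ changes (7) by
$$4(\alpha^i_1(p)-j)+\Gamma_i(j)-\Gamma_i(j-1).$$
By (2) and (6), this is positive for $j<\alpha^i_1(p)$ and negative for $j>\alpha^i_1(p)$. For $j=\alpha^i_1(p)$ it equals $2\beta_i(p)-1$. The unique maximizer is therefore $\alpha^i_1(p)-1+\beta_i(p)$, which we take as the intended value of $y_i$. At these values the sum in (8) equals $\sum_i2^i\beta_i(p)=\psi(p_t)$. Hence $\psi(p_t)$ is the unique maximizer of (8).

*Step 3: the graph.* For each $t\in[2r]$, create one further table $\Psi_t$ of stage $t$, called a *corrector*. Its variable $y$ is a signal of stage $t-1$ for the first coordinate of the corrector's own addresses. Its bound $M_t$ and entries $\rho_t$ are chosen in Step 4. At the intended values, $\Psi_t=\rho_t(p_{t-1})$. Starting from the correctors, create recursively all signals that are required. Each table, together with its associated products in (7) and (8), accounts for $O(1)$ factors and requires $O(1)$ signals of the preceding stage.

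For $m=3$, use a new signal for every requirement. Each factor is then attached to one existing variable and otherwise to new variables, so the graph is a forest. If stage $t$ has $q_t$ tables, then $q_{2r}=1$ and $q_{t-1}\le O(d)q_t+1$. This gives $(\log n)^{O(r)}$ factors.

For $m\ge4$, let all tables of an even stage use the same addresses $\alpha$. They require signals only for $1$, $\ell$, $\alpha_j$, $\ell-\alpha_j$ and $\ell+1-\alpha_1$. Create one signal for each required item of this list, and share it. An odd stage then has $O(1)$ signals and $O(d)$ tables. An even stage has $O(d)$ signals and $O(d^2)$ tables. This gives $O(r\log^2n)$ factors.

In both cases the graph depends only on $m,r,L$, and it has at least $2r$ factors. Every function $\psi$ that occurs is constant or is determined by addresses, so it is public.

*Step 4: the objective.* Choose a public integer $U=(qn)^{O(1)}$ that bounds $\sum_v|\Phi_v|$ at every assignment. Put
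$$\Lambda=2U\big(1+2r(m+2)\ell^m\big)+1,\qquad
\Phi=\sum_v\Lambda^{4r-\operatorname{rank}(v)}\Phi_v+\sum_{t=1}^{2r}\Psi_t.$$
At the intended values, the local objectives of rank $0$ contribute a public integer $\theta$. For $1\le t<2r$ and $p\in[N]$, let $V_t(p)$ be the contribution of the local objectives of ranks $2t-1$ and $2t$ at the values that would be intended if $p_{t-1}=p$. The function $V_t$ depends only on $\tau_t$ and public data. Define
$$M_t=U\Lambda^{4r-2t+1},\qquad \rho_t=-V_t\quad(t<2r),\qquad \rho_{2r}(p)=p\bmod 2.$$
Then $|\rho_t|\le M_t$. At the intended values the correctors cancel the $V_t$, and $\Phi=\theta+\mathrm{PC}_r$.

Consider any other assignment, and let $j$ be the least rank at which it differs from the intended one. The terms of $\Phi$ change as follows.

- Local objectives of rank below $j$ are unchanged, and so are the correctors with $2t-2<j$.
- The weighted local objectives of rank $j$ lose at least $\Lambda^{4r-j}$ in total, by integrality and uniqueness of their maximizers.
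- Those of higher rank gain at most $2U\Lambda^{4r-j-1}$ in total.
- Each remaining corrector has $M_t\le U\Lambda^{4r-j-1}$, so it gains at most $2(m+2)\ell^mU\Lambda^{4r-j-1}$.

By the choice of $\Lambda$, the loss exceeds the gains. Hence $\max\Phi=\theta+\mathrm{PC}_r$.

Since $\Lambda=(qn)^{O(1)}$, the magnitude is at most $(qn)^{O(r)}$. The maps enter only through the entries of tables at odd stages, and a table of stage $t$ depends only on $\tau_t$. Lemma 3 now gives the assertions about public data. □

The next lemma is a version of the argument of Alon and Maass [1]. We include its short proof.

**Lemma A2** *Let $A_0$ and $B_0$ be disjoint nonempty sets whose elements occur at most $i$ and $j$ times respectively in a sequence. There are subsets $A\subseteq A_0$ and $B\subseteq B_0$, each of relative size at least $2^{-i-j}$, that the sequence separates in $i+j+1$ intervals.*

**Proof of Lemma A2** We use induction on $i+j$. The case $i+j=0$ is trivial. If fewer than half of the elements of each set occur, keep those that do not occur.

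Otherwise take the shortest prefix that contains at least half of one of the sets, say $A_0$. It contains less than half of $B_0$. Keep the elements of $A_0$ that occur in the prefix and the elements of $B_0$ that do not. Use the prefix as the first interval, and apply induction to the rest of the sequence with bounds $i-1$ and $j$. □

**Proof of Lemma 5** Translate the cube by a uniformly random vector in $\{0,\dots,\lfloor L/2\rfloor-1\}^m$. Every such translate lies in $\{2,\dots,L-1\}^m$. There are at least $n/3^m$ vectors, so each point of the cube is read at most $3^mk$ times in expectation.

Fix a translate in which the slots receive at most $3^mk\cdot2R\ell^m$ reads. At most $R\ell^m/2$ slot points are read more than $\kappa$ times. At least half of the points on each side remain, and Lemma A2 applies to them with $i=j=\kappa$.

For a repeated sweep, cut the sweep when it has first read at least half of the points of one side, say the left. Let $A$ be the left points already read and $B$ the right points not yet read. The schedule separates them in $2k$ intervals. □

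**Proof of Theorem 1** Take $\kappa$ and $\eta$ from Lemma 5, with $\eta=1/2$ for part 3. Put $r=2\kappa+3$ and $\delta=\eta/2$. Take $q$ from Lemma 4 and $Q$ from Lemma 3, and put $R=5q/\delta$. In the three parts of the theorem, $R$ is at most
$$(\log n)^{O(k)},\qquad(2^k\log n)^{O(1)},\qquad(k\log n)^{O(1)},$$
respectively. It suffices to prove $S\ge n/R^{O(1)}$.

We have $Q\le R^{O(1)}$. If $L<2C_0RQ$, then $n\le R^{O(1)}$ and the claim follows from $S\ge1$. Otherwise put $\ell=Q\lfloor L/(2C_0RQ)\rfloor$. Then $C_0R\ell\le L/2$ and $r\le q\le R\le n$. The number $N$ of Lemma 3 satisfies
$$N\ge\frac\delta2\Big(\frac{L}{4C_0RQ}\Big)^m\ge\frac n{R^{O(1)}}.$$

Lemma 5 gives a translate of the slots and sets $A$ and $B$. The average density of $A$ in the left slots is at least $2\delta$. Hence at least $\delta R=5q$ left slots have density at least $\delta$. Select $5q$ of them, and do the same for $B$ on the right.

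In the graph of Lemma 4, mark Bob's factors right and all others left. Lemma 2 fixes the slots and coordinate permutations before any arrays are chosen. For a factor $F$ of Alice, let $A_F$ be the part of $A$ in its slot, expressed in the coordinates of its array. For Bob's factors use $B$.

Given $(\tau_A,\tau_B)$, Lemmas 4 and 2, with a public bound $H=n^{O(k)}$, produce a function $w$ on $X$ with
$$\mu(w)=\theta+\mathrm{PC}_r.$$
This function vanishes at $\bot$ and $\top$. It depends on $\tau_A$ only on $A$ and on $\tau_B$ only on $B$, and $w(X)$ is public. Apply Lemma 1 with a public $K=n^{O(k)}$. We obtain a pair $(f,g)$ of precision $O(k\log n)$ such that $f$ dominates $g$ exactly when $\mathrm{PC}_r=0$. Alice knows the pair outside $B$, and Bob knows it outside $A$.

The players now simulate the algorithm, using public coins for its random string. Alice simulates the intervals that avoid $B$, and Bob simulates the others, which avoid $A$. They send the state whenever the simulating player changes, and once at the end. With an initial dummy message from Alice if necessary, this takes at most $2\kappa+2=r-1$ rounds and at most $rS$ bits. By (PC), $rS=\Omega(N/r)$. Therefore $S\ge n/R^{O(1)}$. □

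**Proof of Corollary 1** Let $T$ be the number of reads. Put $k=\lceil T/n\rceil$ and $b=\lceil Ck\log n\rceil$. At this precision the memory is $O(n^{1-\varepsilon}k\log n)$ bits. The three parts of Theorem 1 give, respectively,
$$n^\varepsilon\le(\log n)^{O(k)},\qquad n^\varepsilon\le(2^k\log n)^{O(1)},\qquad n^\varepsilon\le(k\log n)^{O(1)}.$$
Solving for $k$ and using $T>(k-1)n$ proves the claims. □

## References

1. Alon, N., Maass, W.: Meanders and their applications in lower bounds arguments. J. Comput. Syst. Sci. **37**, 118–129 (1988)
2. Assadi, S., Chen, Y., Khanna, S.: Polynomial pass lower bounds for graph streaming algorithms. In: Proc. STOC, pp. 265–276 (2019)
3. Assadi, S., Ghosh, P., Loff, B., Mittal, P., Mukhopadhyay, S.: Polynomial pass semi-streaming lower bounds for k-cores and degeneracy. In: Proc. CCC (2024)
4. van den Brand, J., Song, Z., Weng, A.: Computing flows in subquadratic space. arXiv:2605.09547 (2026)
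5. Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S.: Maximum flow and minimum-cost flow in almost-linear time. In: Proc. FOCS (2022)
6. Erdős, P.: On extremal problems of graphs and generalized graphs. Israel J. Math. **2**, 183–190 (1964)
7. Goldschlager, L.M., Shaw, R.A., Staples, J.: The maximum flow problem is log space complete for P. Theor. Comput. Sci. **21**, 105–111 (1982)
8. Guruswami, V., Onak, K.: Superlinear lower bounds for multipass graph processing. Algorithmica **76**, 654–683 (2016)
9. Ishikawa, H.: Exact optimization for Markov random fields with convex priors. IEEE Trans. Pattern Anal. Mach. Intell. **25**, 1333–1336 (2003)
10. Karpov, N., Pilipczuk, M., Zych-Pawlewicz, A.: An exponential lower bound for cut sparsifiers in planar graphs. arXiv:1706.06086 (2017)
11. Krauthgamer, R., Rika, I.: Mimicking networks and succinct representations of terminal cuts. In: Proc. SODA, pp. 1789–1799 (2013)
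12. Light, B.: Tractable relaxations of multivariate stochastic dominance via optimal transport and CVaR. arXiv:2607.29560 (2026)
13. Mao, X., Yang, G., Zhang, J.: Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing. arXiv:2411.10996 (2024)
14. Müller, A., Wiesel, J.: Almost stochastic dominance via optimal transport. arXiv:2607.28215 (2026)
15. Nisan, N., Wigderson, A.: Rounds in communication complexity revisited. SIAM J. Comput. **22**, 211–219 (1993). Preliminary version: [16]
16. Nisan, N., Wigderson, A.: Rounds in communication complexity revisited. In: Proc. STOC (1991)
17. Picard, J.-C.: Maximal closure of a graph and applications to combinatorial problems. Manag. Sci. **22**, 1268–1272 (1976)
18. Preston, C.: A generalization of the FKG inequalities. Commun. Math. Phys. **36**, 233–241 (1974)
19. Range, T.M., Østerdal, L.P.: First-order dominance: stronger characterization and a bivariate checking algorithm. Math. Program. **173**, 193–219 (2019)
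20. Rhys, J.M.W.: A selection problem of shared fixed costs and network flows. Manag. Sci. **17**, 200–207 (1970)
21. Shaked, M., Shanthikumar, J.G.: Stochastic Orders. Springer (2007)
22. Yehudayoff, A.: Pointer chasing via triangular discrimination. Comb. Probab. Comput. **29**, 485–494 (2020)
23. Østerdal, L.P.: The mass transfer approach to multivariate discrete first order stochastic dominance: direct proof and implications. J. Math. Econ. **46**, 1222–1228 (2010)
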